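\documentclass[reqno,letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathscr F}
\def\Rat{\mathscr R}
\def\K{\mathcal K}
\def\eps{\varepsilon}
\def\tensor{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\off}{\operatorname{off}}

\begin{document}

\title{Localization of Eigenvectors and Mobility Edges for Polynomials in Two Matrices}
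\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where the eigenvectors of $P(C_N,U_N^*D_NU_N)$ can be localized. Here $P(X,Y)$ is a fixed self-adjoint polynomial that depends on $Y$, $U_N$ is Haar unitary, and the deterministic diagonal matrices $C_N$, $D_N$ converge strongly to laws without atoms. Under a divergence condition on the limit law of $C_N$, localization is possible only near the finitely many energies $x_*$ at which $P-x_*=A(X-t_*)B$ in the free algebra. Conversely, suppose that $A$ and $B$ are invertible in the free limit, that $C_N$ is evenly spaced near $t_*$, and that an explicit overlap constant is nonzero. Then every unit eigenvector with eigenvalue $x_*+s$, $|s|\le(\log N)^{-2}$, satisfies $\|v\|_\infty^2=N^{o(1)}/(1+Ns^{2m})$, where the integer $m$ is an algebraic invariant of $P$ and $t_*$. This gives mobility edges inside the bulk, at distance $N^{-1/(2m)}$ from $x_*$, and every $m\geq1$ occurs. In particular, Ho's regularity condition for the subordination functions can fail where the limiting density is positive and analytic.
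\end{abstract}

\tableofcontents

\section{Introduction}

Consider deterministic real diagonal matrices $C_N=\operatorname{diag}(t_1,\ldots,t_N)$ and $D_N$, and a Haar unitary $U_N\in U(N)$. Put $c_N=C_N$ and $d_N=U_N^*D_NU_N$. We assume throughout that $C_N$ and $D_N$ converge strongly in distribution to free variables $c$ and $d$ whose laws $\mu_c,\mu_d$ have no atoms. Fix a self-adjoint $P\in\C\langle X,Y\rangle$ and let $P_N=P(c_N,d_N)$. We always exclude the trivial case $P\in\C[X]$, in which $P_N$ is diagonal.

Ho \cite{Ho} proved that the eigenvectors of $P_N$ are delocalized on any interval where the matrix-valued subordination functions satisfy a boundary regularity condition. That condition was expected to hold in the interior of the bulk. We ask the opposite question. \emph{Can a fixed polynomial have localized eigenvectors inside the bulk, and if so, where does the localization end?}

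The answer is governed by factorizations
\begin{equation}\label{factor}
P-x_*=A\,(X-t_*)\,B,\qquad A,B\in\C\langle X,Y\rangle,\quad x_*,t_*\in\R .
\end{equation}
At most $(\deg P)^2$ energies $x_*$ admit one. Suppose that $\int(r-t)^{-2}\mu_c(dr)=\infty$ for all $t\in\supp\mu_c$, as is the case for the semicircle and uniform laws. We show that, away from these energies, the unit eigenvectors satisfy $\|v\|_\infty\to0$ uniformly (Theorem \ref{Necessity}).

Our main result, Theorem \ref{Main}, describes the eigenvectors near such an energy. Assume that $A(c,d)$ and $B(c,d)$ are invertible, and that the entries of $C_N$ near $t_*$ have spacings of order $1/N$. Assume also that the constant $Z$ in \eqref{Z} is positive; it equals $1$ when $B=1$. Then, almost surely, every unit eigenvector with eigenvalue $x$ in the window $|x-x_*|\le(\log N)^{-2}$ satisfies
\[
\|v\|_\infty^2=\frac{N^{o(1)}}{1+N|x-x_*|^{2m}} .
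\]
The integer $m$ is the least order of vanishing at $t=t_*$ of $\det\big(P(t\oplus \mathsf x,\mathsf y)-P(t,0)\big)$, as $\mathsf x,\mathsf y$ range over Hermitian matrices. It does not depend on $\mu_c$ or $\mu_d$.

Thus there is a mobility edge at $|x-x_*|=N^{-1/(2m)}$. Let $|x-x_*|=N^{-a}$. If $a>1/(2m)$, a single coordinate carries mass $Z+o(1)$. If $0<a<1/(2m)$, the eigenvector has fractal dimension $1-2ma$. The eigenvalue density stays bounded above and below across the transition, down to the scale $N^{-1+\kappa}$ for any $\kappa>0$. For instance, if $C_N$ is evenly spaced near $0$ and $\|c\|\|d\|<1$, then
\[
c_N+c_Nd_Nc_N
\]
has at least $N^{3/4-o(1)}$ eigenvectors that are asymptotically coordinate vectors. We do not treat factorizations with noninvertible cofactors, and outside the window we prove no rate of delocalization.

Delocalization for $c_N+d_N$ is due to Kargin \cite{Kargin} and, on the optimal scale, to Bao, Erd\H os and Schnelli \cite{BES}. Erd\H os, Kr\"uger and Nemish \cite{EKN} treated polynomials in Wigner matrices under stability assumptions. Guionnet, Huang and Wang \cite{GHW} recently proved bulk universality for noncomposite polynomials in Wigner matrices outside a finite set of energies. Their proof uses Vol\v ci\v c's free Bertini theorem \cite{Volcic} to discard the energies at which $P-x$ factors, and they leave the exceptional set for further study. The present paper concerns energies of this kind in the unitarily invariant model. There is a similar link between factorization and embedded bound states for periodic operators; see Shipman \cite{Shipman}.

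The exponents above are those of the Rosenzweig--Porter model, a diagonal matrix plus $\lambda$ times a Gaussian matrix, with $\lambda=|x-x_*|^m$. Its fractal phase was predicted in \cite{KKCA} and established by von Soosten and Warzel \cite{vSW} and Benigni \cite{Benigni}. Cipolloni, Erd\H os and Henheik \cite{CEH} obtained a mobility edge in a more general version. In these works the coupling is tuned with $N$, and the perturbation has independent entries. Truong and Ossipov \cite{TO1,TO2} used supersymmetry to study Gaussian matrices deformed by diagonal ones, and found localized and fractal states for special weights. In our model nothing is tuned. The effective perturbation is a rational function of both $c_N$ and $d_N$, so its entries are dependent and its law is not unitarily invariant. We control it using only invariance under rotations of a bounded number of coordinates, with no stability assumption.

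Section 2 collects what we need from free probability and linearization. In Section 3 we show that bound states force linear factors, reduce $P-x$ to a normal form, estimate the resolvent of the normal form, and deduce the main results.

\section{Preliminary}

\subsection{Free Probability}

Let $\tau$ be the trace on $W^*(c,d)$ and let $\F=\C\langle X,Y\rangle$. An $n\times n$ matrix over $\F$ is \emph{full} if it is not a product of an $n\times(n-1)$ and an $(n-1)\times n$ matrix over $\F$.

\begin{theorem}[{Mai, Speicher, Yin \cite[Theorem 1.1 and the discussion after it]{MSY}}]\label{Full}
If $c,d$ are free self-adjoint variables whose laws have no atoms, then every full matrix over $\F$ has trivial kernel when evaluated at $(c,d)$.
\end{theorem}

In particular, we may identify $\F$ with $\C\langle c,d\rangle$, and nonzero polynomials act injectively on $L^2(\tau)$.

A \emph{reduced word} is an alternating product of centered polynomials in $c$ ($c$-letters) and in $d$ ($d$-letters). Let $\K_c\subset L^2(\tau)$ be the closed span of $1$ and the reduced words that end in a $d$-letter, and define $\K_d$ symmetrically. Then $\K_c\cap\K_d=\C1$. By freeness, the map $\xi\tensor f\mapsto\xi f(c)$ identifies $L^2(\mu_c;\K_c)$ with $L^2(\tau)$. We write $\zeta(t)\in\K_c$ for the fibers of $\zeta\in L^2(\tau)$. Left multiplication acts by $(p\zeta)(t)=\pi_t(p)\zeta(t)$, where $\pi_t$ is the representation of $\F$ on $\K_c$ given by
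\[
\pi_t(c)\xi=c\xi-\tau(\xi)(c-t),\qquad \pi_t(d)\xi=d\xi .
\]
Since $\mu_c$ has no atoms, $\ker\pi_t(c-t)=\C1$. Induction on the degree shows that, for $p\in\F$ and $\xi\in\K_c$,
\begin{equation}\label{defect}
p\xi=\pi_t(p)\xi+a\,(c-t)\quad\text{for some }a\in\F\text{ with }\deg a<\deg p .
\end{equation}
The map $t\mapsto\pi_t(p)$ is norm continuous, so $\pi_t$ extends to $C^*(c,d)$ when $t\in\supp\mu_c$. Let $\varphi_t(a)=\langle1,\pi_t(a)1\rangle$. This is a conditionally free product state in the sense of \cite{BLS}. The proof of the next lemma is the familiar estimate of Powers \cite{Powers}.

\begin{lemma}\label{Excision}
Let $t\in\supp\mu_c$, and let $\Pi_\delta$ be the spectral projection of $c$ for $[t-\delta,t+\delta]$. For every $a\in C^*(c,d)$, we have $\|\Pi_\delta(a-\varphi_t(a))\Pi_\delta\|\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
This is clear for $a=f(c)$. By linearity and density, it remains to treat $a=f_1(c)wf_2(c)$, where the reduced word $w$ begins and ends with a $d$-letter. Here $\varphi_t(a)=0$. Let $e$ be the projection onto the closed span of the reduced words that begin with a $d$-letter. Then $(1-e)w(1-e)=0$ and $e\Pi_\delta e=\tau(\Pi_\delta)e$. Hence $\|\Pi_\delta w\Pi_\delta\|\le2\|w\|\tau(\Pi_\delta)^{1/2}\to0$.
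\end{proof}

\subsection{Strong Convergence}

Strong convergence in distribution means convergence of the normalized trace $\tr$ and of the norm of every polynomial. Collins and Male \cite{CM} proved that if the deterministic matrices $C_N$ and $D_N$ converge strongly, then $(c_N,d_N)\to(c,d)$ strongly, almost surely.

Fix $t\in\supp\mu_c$. For $J\subset\{1,\ldots,N\}$, let $c_N^J$ be obtained from $c_N$ by changing the entries $t_j$, $j\in J$, to $t$.

\begin{lemma}\label{Strong}
Almost surely, for every $k$, we have $(c_N^J,d_N)\to(c,d)$ strongly, uniformly over $|J|\le k$.
\end{lemma}
\begin{proof}
Fix $p\in\F$. The modification changes $\tr p$ by $O(1/N)$. The theorem of Collins and Male applies to $c_N^{J_N}$ for any deterministic sequence with $|J_N|\le k$. Hence $\E\|p(c_N^J,d_N)\|\to\|p(c,d)\|$ uniformly in $J$. The norm is a Lipschitz function of $U_N$ in the Hilbert--Schmidt metric, with constant independent of $N$. By concentration of measure \cite[Section 4.4.2]{AGZ}, a fixed deviation from the mean has exponentially small probability. A union bound and the Borel--Cantelli lemma finish the proof.
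\end{proof}

From now on we work on this almost sure event.

\subsection{Linearization}

Let $\Rat$ be the set of elements $a=u_1^*Q(c,d)^{-1}u_2$, where $u_1,u_2\in\C^n$ and
\[
Q=\gamma_0-\gamma_1\tensor X-\gamma_2\tensor Y,\qquad\gamma_i\in M_n(\C),
\]
is a pencil for which $Q(c,d)$ has a bounded inverse. We call such an expression a \emph{realization} of $a$. Sums and products are realized by block triangular pencils. A bounded inverse is realized by the bordered pencil $\left(\begin{smallmatrix}0&u_1^*\\u_2&Q\end{smallmatrix}\right)$. So $\Rat$ is an inverse-closed $*$-subalgebra of $C^*(c,d)$ containing $\F$.

A realization can be evaluated at any pair of Hermitian $N\times N$ matrices at which $Q$ is invertible. If $a=0$, the bordered pencil has a kernel at $(c,d)$, so it is not full. Its value at the matrices then has rank at most $nN$, and the value of $a$ is $0$. Consequently, \emph{a polynomial relation among elements of $\Rat$ and their adjoints holds at every Hermitian pair at which the chosen pencils are invertible.} We call this open, unitarily invariant set of pairs the \emph{domain}.

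Approximate $Q(c,d)^{-1}$ in norm by matrices of polynomials. Lemma \ref{Strong} then shows that $(c_N^J,d_N)$ is in the domain for large $N$, with uniformly bounded $Q^{-1}$, and that the values $a_N^J$ of $a$ converge strongly, jointly with $c_N^J$. We write $a_N=a_N^\emptyset$. Applying Lemma \ref{Excision} with a continuous cutoff in place of $\Pi_\delta$, we obtain, for bounded sequences of vectors $\xi,\xi'\in\C^N$,
\begin{equation}\label{local}
\langle\xi,a_N^J\xi'\rangle=\varphi_t(a)\langle\xi,\xi'\rangle+o(1)
\quad\text{if}\quad\|(c_N^J-t)\xi\|+\|(c_N^J-t)\xi'\|\to0 .
\end{equation}

We also need families $a_s$, defined for small real $s$, that are realized by pencils $Q+s\gamma_3$ with $Q(c,d)$ invertible. They form a $*$-algebra $\Rat\{s\}$. It contains $a_s^{-1}$ if $a_0$ is invertible, and it contains $(a_s-a_0)/s$ by the resolvent identity.

\section{The Unitarily Invariant Model}

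\subsection{Linear Factors}

Let $f(t)=P(t,0)$. For Hermitian $\mathsf x\in M_{N-1}(\C)$ and $\mathsf y\in M_N(\C)$, where $N\ge1$, put
\[
\Delta_{\mathsf x,\mathsf y}(t)=\det\big(P(t\oplus\mathsf x,\mathsf y)-f(t)\big).
\]
If \eqref{factor} holds, then $x_*=f(t_*)$ and all these polynomials vanish at $t_*$.

\begin{definition}
Let $\mathcal E$ be the set of energies $x_*$ that admit a factorization \eqref{factor}. The \emph{order} $m$ of the factorization is the least order of vanishing at $t_*$ of the polynomials $\Delta_{\mathsf x,\mathsf y}$.
\end{definition}

\begin{lemma}\label{Finite}
The set $\mathcal E$ has at most $(\deg P)^2$ points. If $f$ is not constant, then $m\le(\deg P)^2$.
\end{lemma}
\begin{proof}
If $f$ is constant, $\mathcal E$ has at most one point. Otherwise take $N=\deg P$, so that $\deg\Delta_{\mathsf x,\mathsf y}\le N^2$. It suffices to show that one of these polynomials is nonzero. Suppose not. Let $\mathsf z\in M_N(\C)$ be Hermitian, with $f(\mathsf z)$ having distinct eigenvalues. Then $P(\mathsf z,\mathsf y)$ has the same spectrum as $f(\mathsf z)$ for every Hermitian $\mathsf y$. So the polynomial $r\mapsto P(\mathsf z,r\mathsf y)$ is bounded on $\R$, hence constant. Such $\mathsf z$ are dense, so $P(X,Y)-P(X,0)\neq0$ is a polynomial identity of $M_N(\C)$. But $M_N(\C)$ has no identity of degree less than $2N$.
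\end{proof}

The next proof splits $L^2(\tau)$ according to the last letter, in the spirit of Linnell \cite{Linnell}, and counts dimensions as in Cohn's weak algorithm \cite{Cohn}.

\begin{proposition}\label{Bound}
Let $p\in\F$ be nonzero and let $\int(r-t)^{-2}\mu_c(dr)=\infty$. If $\pi_t(p)$ has a nonzero kernel, then $p=A(X-t)B$ for some $A,B\in\F$.
\end{proposition}
\begin{proof}
We may take $t=0$. We first show that the right ideal $\mathfrak a=\F\cap pL^2(\tau)$ is principal. Let $\mathfrak a_k$ consist of its elements of degree at most $k$, and let $\mathcal V_k=\{\zeta\in L^2(\tau):p\zeta\in\mathfrak a_k\}$. These two spaces have the same dimension $n_k$, because $p$ is injective.

Let $k\ge\deg p$ and $l=n_k-n_{k-1}$. Choose $a_i=p\zeta_i\in\mathfrak a_k$, $1\le i\le l$, with linearly independent parts of degree $k$. Comparing top degrees shows that the $a_i$ are independent in the free right $\C[X]$-module $\F$. They are therefore linearly independent modulo $\F(X-r)$ for all but finitely many $r$.

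For $\mu_c$-almost every $r$ we have $\pi_r(p)\zeta_i(r)=\pi_r(a_i)1$. By \eqref{defect}, $p\,\zeta_i(r)$ is then a polynomial of degree at most $k$ that is congruent to $a_i$ modulo $\F(X-r)$. Since $\mu_c$ has no atoms, we conclude that $\dim(\mathcal V_k\cap\K_c)\ge l$. In the same way, $\dim(\mathcal V_k\cap\K_d)\ge l$. Hence $n_k\ge2l-1$, that is,
\[
n_k\le2n_{k-1}+1 .
\]
Let $A_1$ be a nonzero element of $\mathfrak a$ of least degree. The sum $\C A_1+\mathfrak a_{k-1}X+\mathfrak a_{k-1}Y$ is direct, so it equals $\mathfrak a_k$. Thus every nonzero $a\in\mathfrak a$ has the form $\alpha A_1+a'X+a''Y$ with $a',a''\in\mathfrak a$, necessarily of smaller degree than $a$. By induction, $\mathfrak a=A_1\F$. In particular, $p=A_1B$ for some $B\in\F$.

Now let $\pi_0(p)\xi=0$ with $\xi\ne0$. By \eqref{defect}, $p\xi=aX$ for some $a\in\F$, so $aX\in\mathfrak a$. On the other hand, $a\notin\mathfrak a$. Indeed, $a=p\zeta$ would give $\xi=\zeta c$, and $\zeta(r)=\xi/r$ is not square integrable. Write $aX=A_1(\beta+b'X+b''Y)$ with $\beta\in\C$. The longest words ending in $Y$ show that $b''=0$. Since $a\notin\mathfrak a$, we have $\beta\ne0$. Therefore $A_1\in\F X$.
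\end{proof}

\subsection{A Normal Form}

In this subsection and the next, we assume that \eqref{factor} holds, that $t_*\in\supp\mu_c$, and that $A=A(c,d)$ and $B=B(c,d)$ have bounded inverses. We translate so that $x_*=t_*=0$. We take $t=0$ in the definition of $c_N^J$ and write $\varphi=\varphi_0$. For $M\in M_n(\C)\tensor M_N(\C)$, the symbol $M_{ij}\in M_n(\C)$ denotes a block, and $M_{JJ}$ the submatrix of blocks indexed by $J$.

For $a=u_1^*Q^{-1}u_2\in\Rat$, put $q=(\mathrm{id}\tensor\varphi)(Q^{-1})$ and
\[
a^\flat=u_1^*Q^{-1}(u_2-\gamma_1qu_2\tensor c)\in a+\Rat c,\qquad
\sigma(a)^2=\varphi(a^\flat a^{\flat*})-|\varphi(a^\flat)|^2 .
\]

\begin{lemma}\label{Flat}
Let $a\in\Rat$.
\begin{enumerate}
\item If $\pi_0(a)1=0$, then $a\in\Rat c$.
\item $\sigma(a)^2=\lim_N\sum_{j\ne1}|(a_N^{\{1,j\}})_{1j}|^2$. In particular, $\sigma(a)$ does not depend on the realization.
\end{enumerate}
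\end{lemma}
\begin{proof}
Let $F^J=Q(c_N^J,d_N)^{-1}$, with $|J|\le 1$. The resolvent identity gives
\[
F^{J\cup\{j\}}(u_2\tensor e_j)=F^J\Big(\big(1-(c_N^J)_{jj}\,\gamma_1F^{J\cup\{j\}}_{jj}\big)u_2\tensor e_j\Big),
\]
and $F^{J\cup\{j\}}_{jj}\to q$ uniformly in $j$ by \eqref{local}. So the matrix whose $j$-th column is $a_N^{J\cup\{j\}}e_j$ differs from $(a^\flat)_N^J$ by $o(1)$ in operator norm.

Take $J=\emptyset$ and compare normalized Hilbert--Schmidt norms. By \eqref{local} this gives $\varphi(a^*a)=\tau(a^{\flat*}a^\flat)$. Thus $\pi_0(a)1=0$ implies $a^\flat=0$, which proves (1). For (2), take $J=\{1\}$, compare the first rows, and use \eqref{local} again.
\end{proof}

\begin{proposition}\label{Normal}
We have $1\le m\le(\deg P)^2$. There are $A_s,B_s,W_s\in\Rat\{s\}$ and a real polynomial $\theta$, with $A_0=A$, $B_0=B$, $W_s=W_s^*$ and $\theta(0)=0$, such that
\begin{equation}\label{normal}
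P(c,d)-s=A_s\big(c-\theta(s)+s^mW_s\big)B_s\qquad\text{and}\qquad\sigma(W_0)>0 .
\end{equation}
\end{proposition}
\begin{proof}
A \emph{form of order $k$} is an identity of this kind with $s^k$ in place of $s^m$ and with no condition on $\sigma(W_0)$. Its domain is that of chosen realizations of $A_s^{\pm1}$, $B_s^{\pm1}$ and $W_s$, at $s=0$.

\emph{Step 1: there is a form of order $1$.} Let $b=A^{-1}B^*$. Since $P=P^*$, we have $cb^*=bc$. Thus $\pi_0(b^*)1\in\ker\pi_0(c)=\C1$, and Lemma \ref{Flat}(1) gives $b=\alpha+ch$ with $\alpha\in\C$, $h\in\Rat$. Substituting and cancelling $c$ on the left yields $\bar\alpha-\alpha=(h-h^*)c$. As $c$ is injective but not invertible, $\alpha$ is real and $h=h^*$. Since $A^{-1}B^{-1}=b(BB^*)^{-1}$,
\[
P-s=A\,\big(c-s\alpha(BB^*-sh)^{-1}\big)\,\big(1-sh(BB^*)^{-1}\big)B .
\]

\emph{Step 2: a form of order $k$ with $\sigma(W_0)=0$ yields one of order $k+1$.} Lemma \ref{Flat}(1) gives $W_0^{\flat*}\in\C+\Rat c$, while $W_0^{\flat*}\in W_0+c\Rat$. Taking real parts, we get $W_0=\beta+ca+a^*c$ with $\beta\in\R$, $a\in\Rat$. Hence
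\[
(1-s^ka)^*\big(c-\theta+s^kW_s\big)(1-s^ka)=c-(\theta-\beta s^k)+s^{k+1}W_s'
\]
for some self-adjoint $W_s'\in\Rat\{s\}$.

\emph{Step 3: if a form has order $k<m$, then $f'(0)\neq0$ and $\sigma(W_0)=0$.} Let $(0\oplus\mathsf x,\mathsf y)$ be in the domain, with $\mathsf x$ invertible. Such pairs exist near $(c_N^{\{1\}},d_N)$ for large $N$. Evaluate the form at $(t\oplus\mathsf x,\mathsf y)$ with $s=f(t)$, and take the Schur complement onto the first coordinate. Up to a factor that is analytic and nonzero at $t=0$, the polynomial $\Delta_{\mathsf x,\mathsf y}(t)$ equals
\[
t-\theta(f(t))+f'(0)^k\,t^k\,W_0(0\oplus\mathsf x,\mathsf y)_{11}+O(t^{k+1}).
\]
This expression is $O(t^{k+1})$, since $k<m$. Therefore $f'(0)\ne0$, and $W_0(0\oplus\mathsf x,\mathsf y)_{11}$ does not depend on $(\mathsf x,\mathsf y)$. By continuity, the invertibility of $\mathsf x$ can be dropped. Conjugating by unitaries that act on $\operatorname{span}(e_1,e_j)$, we see that the quadratic form of $(W_0)_N^{\{1,j\}}$ is constant on the unit sphere of this plane. Its $(1,j)$ entry is therefore $0$, and $\sigma(W_0)=0$ by Lemma \ref{Flat}(2).

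If $m>1$, Steps 1 and 3 show that $f$ is not constant. So $m\le(\deg P)^2$ in all cases, by Lemma \ref{Finite}. Steps 1--3 also produce a form of order $m$. By Step 2, it remains to prove the following.

\emph{Step 4: there is no form of order $k=m+1$.} Suppose that there is one. Evaluating it at $(\theta(s)\oplus\mathsf x,\mathsf y)$ gives
\begin{equation}\label{divides}
\det\big(P(\theta(s)\oplus\mathsf x,\mathsf y)-s\big)\equiv0\pmod{s^k},
\end{equation}
because the first column of the middle factor is $O(s^k)$. For each large $N$, this holds on a nonempty open set of Hermitian $(\mathsf x,\mathsf y)$. The coefficients are polynomials in the matrix entries, so it holds for all of them. We may add a direct summand on which $P$ is invertible, such as a small perturbation of $(c_N,d_N)$. So \eqref{divides} holds in every size. In size one it gives $f(\theta(s))\equiv s\pmod{s^k}$. As $k\ge2$, we get $\theta'(0)\ne0$. We also get $\Delta_{\mathsf x,\mathsf y}(\theta(s))\equiv0\pmod{s^k}$. Hence every $\Delta_{\mathsf x,\mathsf y}$ vanishes to order $m+1$, a contradiction.
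\end{proof}

\subsection{The Resolvent of the Normal Form}\label{Resolvent}

\begin{definition}
We say that $C_N$ is \emph{evenly spaced near $t_*$} if there are $\delta_0,K_0>0$ such that, for large $N$, the entries $t_j$ in $[t_*-\delta_0,t_*+\delta_0]$ are at least $1/(K_0N)$ apart, and every subinterval of length $K_0/N$ contains one of them.
\end{definition}

We assume this in the present subsection. Using a direct sum, write $W_s=u_1^*Q_1^{-1}u_2$ and $B_s^{-1}=u_3^*Q_1^{-1}u_2$ with a common pencil $Q_1$. Put $Q=\left(\begin{smallmatrix}0&Q_1\\Q_1^*&0\end{smallmatrix}\right)$, $u=(u_2,u_1/2)$ and $w=(0,u_3)$. Then
\[
W_s=u^*Q^{-1}u,\qquad B_s^{-1}=w^*Q^{-1}u .
\]
The coefficients $\gamma_0,\gamma_1,\gamma_2\in M_n(\C)$ of $Q$ are Hermitian, and only $\gamma_0$ depends on $s$. We define $q=q^*$, $W_0^\flat$ and $\sigma=\sigma(W_0)$ from this realization at $s=0$. We identify $u$ with $u\tensor I_N$, and likewise $w$.

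\begin{notation}
Fix a small $\eps>0$ and let $\ell=\log N$. The parameters range over $0<s\le\ell^{-2}$ and $N^{-1+4\eps}\le\eta\le1$. All estimates are uniform in these parameters and in the indices.
\begin{enumerate}
\item We put $\lambda=s^m$, $\theta=\theta(s)$, $z=\theta+i\eta$, $\Gamma=\eta+\lambda^2$ and $\Psi=\sqrt{\Gamma/(N\eta)}$. Note that
\begin{equation}\label{small}
\Psi\ge N^{-1/2},\qquad N^\eps\Psi=o(1),\qquad N^\eps\lambda\Psi\le N^{-\eps}\Gamma .
\end{equation}
\item We put $F^J=Q(c_N^J,d_N)^{-1}$ and $F=F^\emptyset$. Further, $H=c_N+\lambda u^*Fu$, $g=(z-H)^{-1}$ and $\varrho=-\Im\tr g$.
\item We let $g^J$ be the resolvent at $z$ of the compression of $c_N+\lambda u^*F^Ju$ to the coordinates outside $J$, extended by zero.
\item We put $R^J=F^J+\lambda F^Ju\,g^Ju^*F^J$, $R=R^\emptyset$ and $T_j=R^{\{j\}}_{jj}$.
\item An index $j$ is \emph{near} if $|t_j|<\ell^{-1/4}$, and \emph{far} otherwise. We let $\Pi$ be the projection onto the far coordinates. There are $N-o(N)$ of them.
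\end{enumerate}
\end{notation}

By the Woodbury formula,
\begin{equation}\label{woodbury}
(R^J)^{-1}=\gamma_0-\gamma_2\tensor d_N-\sum_{j\notin J}V_j\tensor e_je_j^*,\qquad V_j=t_j\gamma_1+\frac{\lambda uu^*}{z-t_j}.
\end{equation}
The law of the right side is invariant under conjugation by unitaries acting on the coordinates in $J$. The next lemma exploits this. For a matrix or block matrix $M$, write $\osc M=\max_{i,j}\|M_{ii}-M_{jj}\|$ and $\off M=\max_{i\ne j}\|M_{ij}\|$.

\begin{lemma}\label{Rotate}
Fix an integer $k$ with $(2k-2)\eps\ge11$. Almost surely, for large $N$ and for all $i,s,\eta$, at least nine tenths of the $k$-element sets $J\ni i$ satisfy
\begin{equation}\label{rotate}
\osc R^J_{JJ}\le N^\eps\off R^J_{JJ}+N^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $M_0\in M_k(\C)$ be Hermitian, let $U$ be Haar on $U(k)$, and let $M=U^*M_0U$. We claim that
\[
\P(\off M<\delta\osc M)\le C_k\delta^{2k-2}.
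\]
Let $r$ be the diameter of the spectrum of $M_0$. We may assume $r>0$. A gap of length at least $r/k$ splits the spectrum in two parts. Let $p$ be the spectral projection of $M$ for the lower part. Since $\osc M\le r$, on the event in question we have $\|(M-M_{jj})e_j\|\le\sqrt k\,\delta r$. The number $M_{jj}$ is at distance at least $r/(2k)$ from one of the two parts. So $pe_j$ is within $2k^{3/2}\delta$ of $0$ or of $e_j$. Thus $p$ is within $O_k(\delta)$ of a diagonal projection. But $p$ is uniformly distributed on a Grassmannian of real dimension at least $2k-2$. This proves the claim.

Fix $s,\eta,J$, and define $R^J$ by \eqref{woodbury}, with $R^J=0$ if the right side is singular. Then $R^J_{JJ}$ has the same law as its conjugate by an independent $1\tensor U$. Apply the claim to the real and imaginary parts of its $n^2$ components in $M_k(\C)$. We find that $\osc R^J_{JJ}>N^\eps\off R^J_{JJ}$ has probability $O(N^{-11})$. By Markov's inequality, the probability that this happens for more than a tenth of the sets $J\ni i$ is also $O(N^{-11})$.

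Take a union bound over $i$ and over a net of mesh $N^{-4}$ in $(s,\eta)$, and apply the Borel--Cantelli lemma. On the event of Lemma \ref{Strong}, $R^J$ is $O(N^2)$-Lipschitz in $(s,\eta)$. This gives \eqref{rotate} for all parameters.
\end{proof}

We record some algebraic identities. The resolvent identity gives
\begin{equation}\label{inverse}
(1+t_jF_{jj}\gamma_1)F^{\{j\}}_{jj}=F_{jj},\qquad(1+t_jF_{jj}\gamma_1)(1-t_jF^{\{j\}}_{jj}\gamma_1)=1 .
\end{equation}
So both factors in the second formula have bounded inverses. Also $F^{\{j\}}_{jj}=q+o(1)$, by \eqref{local} and because $s\to0$.

Let $g^{(j)}$ be the resolvent of the minor of $H$ without row and column $j$, extended by zero. Let $\widetilde T_j$ be the $(j,j)$ block of $F+\lambda Fu\,g^{(j)}u^*F$. By the Woodbury formula, the inverse of the latter matrix is $(R^{\{j\}})^{-1}-t_j\gamma_1\tensor e_je_j^*$. Hence
\begin{equation}\label{tilde}
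(1-t_jT_j\gamma_1)\widetilde T_j=T_j,\qquad(1-t_jT_j\gamma_1)(\Im\widetilde T_j)(1-t_jT_j\gamma_1)^*=\Im T_j .
\end{equation}
Put $\Sigma_j=\lambda u^*\widetilde T_ju$. The Schur and Sherman--Morrison formulas read
\begin{equation}\label{schur}
g_{jj}=\frac1{z-t_j-\Sigma_j},\qquad R_{jj}=\widetilde T_j+\lambda g_{jj}\widetilde T_juu^*\widetilde T_j .
\end{equation}

\begin{proposition}\label{LocalLaw}
There is a constant $K$ such that, almost surely for large $N$, for all $s,\eta,j$,
\begin{equation}\label{boot}
K^{-1}\le\varrho\le K,\qquad\lambda\|\Im T_j\|\le K\Gamma .
\end{equation}
If $\eta\le\ell^{-3/2}$, there is moreover a real number $E=O(\ell^{-2})$, independent of $j$, such that
\begin{gather}
\widetilde T_j=O(1),\qquad\Im\widetilde T_j=O(\lambda+N^\eps\Psi),\qquad g_{jj}=O(1/\Gamma),\label{out1}\\
t_j+\Re\Sigma_j-\theta=(1+o(1))(t_j-E)+O(N^\eps\lambda\Psi).\label{out2}
\end{gather}
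\end{proposition}
\begin{proof}
Let $\eta\ge\ell^{-3/2}$ first. Then $\|H-c_N\|+|\theta|=o(\eta)$. By Weyl's inequality and even spacing, $\varrho$ is bounded above and below. Also $\lambda\|\Im T_j\|=O(\lambda^2/\eta)=o(\eta)$. So \eqref{boot} holds in this range, with $K/4$ in place of $K$, if $K$ is large.

The functions $\eta\varrho$ and $-\eta\,\Im T_j$ increase with $\eta$, and $\varrho/\eta$ decreases. Hence \eqref{boot} on $[2\eta,1]$ with constant $K/4$ implies \eqref{boot} on $[\eta,1]$ with constant $K$. We assume the latter for some $\eta\le\ell^{-3/2}$. We will derive \eqref{out1}, \eqref{out2}, and \eqref{boot} with constant $K/4$, at this $\eta$. The proposition then follows by induction over dyadic scales. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $K$, but the constants denoted by $C$ do not.

\emph{Step 1: the $T_i$ are nearly equal.} For $h\ge\eta$, the matrix $H$ has at most $2KNh$ eigenvalues within distance $h$ of $\theta$. The matrix defining $g^{\{i\}}$ is a minor of a bounded rank perturbation of $H$, so the same holds for it up to $O(1)$. Therefore $\tr|g|=O(\ell)$ and $\tr|g^{\{i\}}|^2=O(1/\eta)$. Fix $i$ and write $R'=R^{\{i\}}$. We have
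\begin{align*}
\frac1N\sum_j\|R_{jj}-F_{jj}\|&=O(\lambda\ell)=o(1),\\
\frac1N\sum_j\|R'_{jj}-R_{jj}\|&=O\Big(\frac{1+\lambda/\eta}N\Big)=O(\Psi),\\
\frac1{N^2}\sum_{j,l}\|R'_{jl}\|^2&=O\Big(\frac{1+\lambda^2/\eta}N\Big)=O(\Psi^2),\\
\frac1N\sum_j\big(\|R'_{ij}\|^2+\|R'_{ji}\|^2\big)&=O\Big(\frac{1+\lambda\|\Im T_i\|/\eta}N\Big)=O(\Psi^2).
\end{align*}
The first two lines are trace norm bounds, where we use that $R'-R$ has rank at most $n$. The third is a Hilbert--Schmidt bound. The fourth follows from the Ward identity $\eta|g^{\{i\}}|^2=-\Im g^{\{i\}}$.

By Markov's inequality and Lemma \ref{Rotate}, at least two thirds of the $k$-element sets $J\ni i$ have the following properties:
\begin{itemize}
\item \eqref{rotate} holds, and $\off R'_{JJ}=O(\Psi)$;
\item every $j\in J\setminus\{i\}$ is far, with $R_{jj}=F_{jj}+o(1)$ and $R'_{jj}=R_{jj}+O(\Psi)$.
\end{itemize}
For these $j$ we have $V_j=t_j\gamma_1+o(1)$. By \eqref{inverse}, $1+R_{jj}V_j$ has a bounded inverse, and
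\[
\Phi_j:=(1+R_{jj}V_j)^{-1}R_{jj}=q+o(1).
\]
By \eqref{woodbury}, $(1+R'_{JJ}V)R^J_{JJ}=R'_{JJ}$, where $V$ is block diagonal, with block $0$ at $i$ and $V_j$ at $j\ne i$. So, up to $O(\Psi)$, the matrix $R^J_{JJ}$ is block diagonal with blocks $T_i$ and $\Phi_j$. Now \eqref{rotate} gives $T_i=\Phi_j+O(N^\eps\Psi)$.

This holds for at least $\frac23(N-1)$ indices $j$, and $\Phi_j$ does not depend on $i$. Any two values of $i$ therefore share such an index. With $T=T_1$, we obtain
\begin{equation}\label{equal}
T_i=T+O(N^\eps\Psi)=q+o(1)\qquad\text{for all }i .
\end{equation}

\emph{Step 2: the imaginary part of $T$.} Put $\Lambda_j=1-T_jV_j$. By \eqref{woodbury}, $\Lambda_jR_{jj}=T_j$, and hence
\[
\Lambda_j(\Im R_{jj})\Lambda_j^*=\Im T_j+T_j(\Im V_j)T_j^* .
\]
For far $j$ we have $\Im V_j=O(\lambda\eta\ell^{1/2})=o(\lambda)$ and $\Lambda_j^*=1-t_j\gamma_1q+o(1)$. Given a bounded vector $\xi\in\C^n$, let $G_\xi$ be the $N\times N$ matrix whose $j$-th column is $u^*F(\Lambda_j^*\xi\tensor e_j)$ for far $j$, and $0$ for near $j$. Then $\|G_\xi\|\le C\|\xi\|$ and $G_u=(W_0^\flat)_N\Pi+o(1)$. Average over the far indices, and use $\Im R=\lambda Fu(\Im g)u^*F$. The result is
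\begin{equation}\label{average}
-\xi^*(\Im T)\xi=\lambda\tr\big[(-\Im g)G_\xi G_\xi^*\big]+o(\lambda)+O(N^\eps\Psi).
\end{equation}
We evaluate the trace for $\xi=u$ in an eigenbasis of $H$. The eigenvalues at distance more than $\ell^{-1/2}$ from $\theta$ contribute $O(\eta\ell)=o(1)$. Each remaining unit eigenvector $\psi$ satisfies $\|c_N\psi\|=O(\ell^{-1/2})$, so $\Pi\psi=o(1)$. By \eqref{local},
\[
\|(W_0^\flat)_N^*\psi\|^2=\varphi(W_0^\flat W_0^{\flat*})+o(1),\qquad(1-\Pi)(W_0^\flat)_N^*\psi=\varphi(W_0^{\flat*})\psi+o(1).
\]
Thus $\|G_u^*\psi\|^2=\sigma^2+o(1)$. From \eqref{equal} and \eqref{average} we obtain, for all $j$,
\begin{equation}\label{golden}
\begin{split}
\|\Im T_j\|&\le C\lambda\varrho+o(\lambda)+O(N^\eps\Psi),\\
-\Im u^*T_ju&=\sigma^2\lambda\varrho+o(\lambda)+O(N^\eps\Psi).
\end{split}
\end{equation}

\emph{Step 3: the density.} By \eqref{inverse} and \eqref{equal}, $\|(1-t_jT_j\gamma_1)^{-1}\|\le C$ for all $j$. For near $j$ this inverse is $1+o(1)$. Put
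\[
\Gamma_j=\eta-\Im\Sigma_j,\qquad\Gamma_*=\eta+\sigma^2\lambda^2\varrho .
\]
Since $\sigma>0$, the number $\Gamma_*$ is comparable to $\Gamma$. From \eqref{small}, \eqref{tilde} and \eqref{golden} we get the first two bounds in \eqref{out1}, and also
\[
\Gamma_j\le C\Gamma_*\ \text{ for all }j,\qquad\Gamma_j=(1+o(1))\Gamma_*\ \text{ for near }j .
\]
On a fixed neighborhood of $0$, the function $\Sigma(t)=\lambda u^*(1-tT\gamma_1)^{-1}Tu$ and its derivative are $O(\lambda)$. Let $E=O(\ell^{-2})$ be the zero of $t+\Re\Sigma(t)-\theta$ in this neighborhood. For near $j$ we have $\Sigma_j=\Sigma(t_j)+O(N^\eps\lambda\Psi)$, which gives \eqref{out2}. For far $j$, \eqref{out2} holds because $\Sigma_j$, $\theta$ and $E$ are $o(|t_j|)$. By \eqref{schur},
\[
|g_{jj}|^2=\frac{1+o(1)}{(t_j-E)^2+\Gamma_*^2},\qquad\varrho=\frac1N\sum_j\Gamma_j|g_{jj}|^2 .
\]
The first formula completes \eqref{out1}. We have $N\Gamma_*\to\infty$ and $\Gamma_*+|E|=o(\ell^{-1/4})$. So the second formula and even spacing give $C^{-1}\le\varrho\le C$. Then \eqref{golden} gives $\lambda\|\Im T_j\|\le C\Gamma$. Since $C$ does not depend on $K$, the choice $K\ge4C$ closes the induction.
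\end{proof}

\subsection{Main Results}

We recall the standing assumptions: $P=P^*\notin\C[X]$, and $C_N,D_N$ converge strongly to laws without atoms.

\subsubsection{Localization Requires a Linear Factor}

\begin{theorem}\label{Necessity}
Suppose that $\int(r-t)^{-2}\mu_c(dr)=\infty$ for every $t\in\supp\mu_c$. Let $I\subset\R$ be a compact set disjoint from the finite set $\mathcal E$. Then, almost surely, $\|v\|_\infty\to0$ uniformly over the unit eigenvectors $v$ of $P_N$ with eigenvalue in $I$.
\end{theorem}
\begin{proof}
Suppose not. Along a subsequence, there are then unit eigenvectors $v$ and indices $j$ with $|v(j)|\ge\delta>0$, such that the eigenvalues tend to some $x\in I$ and $t_j\to t\in\supp\mu_c$. For $J=\emptyset$, formula \eqref{local} holds for all $t$ on a single almost sure event. It shows that the spectral measure of $P_N$ at $e_j$ converges to that of $\pi_t(P)$ at $1$. The limit has mass at least $\delta^2$ at $x$. Proposition \ref{Bound}, applied to $P-x$, gives $x\in\mathcal E$, a contradiction.
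\end{proof}

\subsubsection{The Mobility Edge}

Let $M_\eta(x)$ be the number of eigenvalues of $P_N$ in $[x-\eta,x+\eta]$.

\begin{theorem}\label{Main}
Suppose that $P-x_*=A(X-t_*)B$, that $A(c,d)$ and $B=B(c,d)$ have bounded inverses, and that $C_N$ is evenly spaced near $t_*$. Let $m\le(\deg P)^2$ be the order of the factorization, and put
\begin{equation}\label{Z}
L(x)=1+N|x-x_*|^{2m},\qquad Z=\frac{|\varphi_{t_*}(B^{-1})|^2}{\varphi_{t_*}\big((BB^*)^{-1}\big)} .
\end{equation}
Fix $\kappa>0$. There is a constant $C$ such that, almost surely for large $N$, the following hold uniformly for $|x-x_*|\le(\log N)^{-2}$. In (2)--(4), $v$ is any unit eigenvector of $P_N$ with eigenvalue $x$.
\begin{enumerate}
\item $C^{-1}\le M_\eta(x)/(2N\eta)\le C$ for $N^{-1+\kappa}\le\eta\le1$.
\item $\|v\|_\infty^2\le N^\kappa/L(x)$.
\item There is a set $S$ of at most $N^\kappa L(x)$ indices such that $\sum_{j\in S}|v(j)|^2=Z+o(1)$.
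\item If $|x-x_*|\le N^{-1/(2m)-\kappa}$, there is an index $j$ such that $|v(j)|^2=Z+o(1)$ and $v$ is within $o(1)$ of a multiple of $B(c_N,d_N)^{-1}e_j$.
\end{enumerate}
In particular, if $Z>0$, then $\|v\|_\infty^2=N^{o(1)}/L(x)$, and $\sum_j|v(j)|^{2p}=N^{o(1)}L(x)^{1-p}$ for each $p>1$.
\end{theorem}
\begin{proof}
Take $x_*=t_*=0$ and write $s=x$. If $s=0$, the assertions follow from $P_N=A_Nc_NB_N$, even spacing and \eqref{local}. Replacing $P$ by $-P$ if necessary, we may assume $s>0$. Use Section \ref{Resolvent} with $\eps\le\kappa/10$. By \eqref{normal},
\[
P_N-s=(A_s)_N\,(H-\theta)\,(B_s)_N ,
\]
where the outer factors and their inverses are bounded.

(1) The ordered singular values of $P_N-s$ and of $H-\theta$ are comparable. So it suffices to count the eigenvalues of $H$ within distance $h$ of $\theta$, for $N^{-1+5\eps}\le h=O(1)$. By \eqref{boot} there are at most $2KNh$ of them. By a dyadic decomposition, the other eigenvalues contribute $O(\eta/h)$ to $\varrho$. Take $\eta$ to be a small constant multiple of $h$. Then the eigenvalues within distance $h$ contribute at least $1/(2K)$ to $\varrho$, and each contributes at most $1/(N\eta)$. This gives the lower bound.

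For the rest of the proof, take $\eta=N^{-1+4\eps}$. Let $\psi$ be the normalization of $(B_s)_Nv$. Then $H\psi=\theta\psi$, and $v$ is the normalization of $w^*Fu\psi$.

(2) We have $\psi\psi^*\le-\eta\,\Im g$ and $\Im R=\lambda Fu(\Im g)u^*F$. By \eqref{small}, \eqref{schur} and \eqref{out1},
\[
|v(j)|^2=O\Big(\frac\eta\lambda\|\Im R_{jj}\|\Big)=O\Big(\frac{\eta\Gamma}{\lambda^2}+\frac\eta\Gamma\Big)=O\Big(\frac{N^{4\eps}}{N\lambda^2}\Big).
\]
Together with $|v(j)|\le1$, this proves (2).

(3) and (4). Let $b$ and $\psi'$ be the vectors $He_j$ and $\psi$ with the $j$-th entry removed. The eigenvalue equation gives $\psi'=g^{(j)}(b\,\psi(j)+i\eta\psi')$. Since $\Sigma_j=H_{jj}-t_j+b^*g^{(j)}b$, it follows that $(\theta-t_j-\Sigma_j)\psi(j)=i\eta\,b^*g^{(j)}\psi'$. By the Ward identity,
\[
|\theta-t_j-\Sigma_j|^2\,|\psi(j)|^2\le\eta\,|\Im\Sigma_j| .
\]
Put $\omega=\lambda^2+N^\eps\lambda\Psi$, so that $\Im\Sigma_j=O(\omega)$ by \eqref{out1}. Suppose that $r\ge N^{5\eps}\omega$ and $r\ge1/(2K_0N)$. Then \eqref{out2} and even spacing give
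\begin{equation}\label{tail}
\sum_{|t_j-E|\ge r}|\psi(j)|^2=O\Big(\sum_{|t_j-E|\ge r}\frac{\eta\omega}{(t_j-E)^2}\Big)=O\Big(\frac{N\eta\omega}r\Big)=O(N^{-\eps}).
\end{equation}
Also $\|c_N\psi\|=O(\ell^{-2})$, so $\Pi\psi=o(1)$. Let $S$ be the set of near indices with $|t_j-E|<r$, and let $\Pi_S$ be the corresponding projection. Then $\Pi_S\psi=\psi+o(1)$. Since $w^*Fu=B_N^{-1}+o(1)$, formula \eqref{local} gives
\[
\Pi_S\,w^*Fu\psi=\varphi(B^{-1})\psi+o(1),\qquad\|w^*Fu\psi\|^2=\varphi\big((BB^*)^{-1}\big)+o(1).
\]
Hence $\|\Pi_Sv\|^2=Z+o(1)$.

For (3), note that $\omega\le2\Gamma$, and take $r=2N^{5\eps}\Gamma$. Then $|S|=O(Nr)=O(N^{9\eps}L(x))$.

In case (4) we have $\lambda\le N^{-1/2-10\eps}$. So $\Psi=O(N^{-1/2})$ and $\omega=O(N^{-1-9\eps})$, and we may take $r=1/(2K_0N)$. Then $S$ consists of a single index $j$, and $\psi$ is within $o(1)$ of a multiple of $e_j$.

The last assertion follows from (2), (3) and H\"older's inequality, because $\kappa$ is arbitrary.
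\end{proof}

\subsubsection{Examples and the Regularity Condition}

\begin{example}
Every order occurs, with $x_*=t_*=0$ and $Z>0$. Let $k\ge1$.
\[
\begin{array}{l|l|c|c}
P&\text{cofactors are invertible if}&m&Z\\\hline
YXY&d\text{ is positive and invertible}&1&\tau(d^{-1})^2/\tau(d^{-2})\\
X+X^kYX^k=(1+X^kYX^{k-1})X&\|c\|^{2k-1}\|d\|<1&2k&1\\
(1+X^kYX^k)X(1+X^kYX^k)&\|c\|^{2k}\|d\|<1&2k+1&>0
\end{array}
\]
In each case, scalar arguments give the upper bound on $m$. For the lower bounds, let $\mathsf z=t\oplus\mathsf x$. In the second row, the $(1,1)$ entry of $P(\mathsf z,\mathsf y)-t$ is $O(t^{2k})$, and the other entries of its first row and column are $O(t^k)$. In the third row, it suffices to consider small $\mathsf y$. Then $B(\mathsf z,\mathsf y)^{-2}=1+\mathsf z^kM\mathsf z^k$ with $M$ bounded near $t=0$, and the same argument applies to $\mathsf z-t-t\,\mathsf z^kM\mathsf z^k$.

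By parts (1) and (4) of Theorem \ref{Main}, the second row has at least $N^{1-1/(4k)-o(1)}$ eigenvectors that are asymptotically coordinate vectors, provided that $C_N$ is evenly spaced near $0$.
\end{example}

\begin{example}\label{Analytic}
Let $C_N$ and $D_N$ consist of the quantiles of the standard semicircle law and of the uniform law on $[1,2]$, and let $P=YXY$. Every unit eigenvector with $|x|\le N^{-1/2-\kappa}$ has a coordinate whose squared modulus tends to $2(\log2)^2\approx0.96$. Nevertheless, the density of $dcd$ is positive and analytic near $0$.

Indeed, $dcd$ is an operator-valued semicircular element over $W^*(d)$. Its Cauchy transform is therefore $G(z)=\int(z-y^2h)^{-1}\mu_d(dy)$, where $h=h(z)$ satisfies
\[
h=\int\frac{\mu_d(dy)}{zy^{-2}-h},\qquad\Im h<0<\Im z .
\]
Taking imaginary parts gives $\int|zy^{-2}-h|^{-2}\mu_d(dy)\le1$. So $|h|\le1$, and $h$ stays away from $0$ as $z\to0$. Every limit point satisfies $h=-1/h$, whence $h\to-i$. The $h$-derivative of the difference of the two sides is $2$ at $(z,h)=(0,-i)$. By the implicit function theorem, $h$ and $G$ continue analytically across $0$. The density at $0$ is $\tau(d^{-2})/\pi=1/(2\pi)$.
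\end{example}

\begin{remark}
In the setting of Theorem \ref{Main} with $Z>0$, the regularity condition of \cite{Ho} fails on every interval containing $x_*$. To see this, let $\gamma_0+\gamma_1\tensor X+\gamma_2\tensor Y$ now be any self-adjoint linearization of $P$ of the kind used there, with subordination function $\omega_1$. The condition requires $\omega_1(ze_{1,1}-\gamma_0)-t\gamma_1$ to be continuous and invertible up to the real axis, for all $t\in\supp\mu_c$. By subordination, the $(1,1)$ entry of its inverse is $\varphi_t((z-P)^{-1})$, which would then stay bounded as $z\to x_*$. But $\pi_{t_*}(B^{-1})1$ spans the kernel of $\pi_{t_*}(P)-x_*$, so
\[
i\eta\,\varphi_{t_*}\big((x_*+i\eta-P)^{-1}\big)\to Z\qquad(\eta\downarrow0).
\]
Example \ref{Analytic} thus shows that the condition can fail in the interior of the bulk, and that the delocalization it is meant to guarantee can fail with it.
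\end{remark}

\end{document}
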